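# On recovering the central copula subspace from measures of concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central copula subspace contains the directions in which covariates change the dependence between two responses. In practice, dependence is summarized by measures of concordance, whose central subspaces can be smaller. We determine which directions such measures can recover, and how many measures are needed. The span of all their central subspaces equals the central copula subspace unless, on an open set of covariate values, the conditional copula is invariant under the reflection of one coordinate or under a quarter turn. Two fixed measures of concordance recover this span in every continuous model, whatever the number of covariates. No single measure does, although one suffices for all continuously differentiable models. Among measures of polynomial type, no finite family suffices. Those of degree at most five recover the span jointly, and one random measure of degree six recovers it almost surely. Both degrees are optimal.

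**Keywords:** central subspace, conditional copula, measure of concordance, sufficient dimension reduction

## 1 Introduction

A study of how covariates affect the dependence between two responses rarely reports the whole conditional copula. It reports a conditional Spearman's $\rho$, Kendall's $\tau$, or another measure of concordance (Gijbels et al. 2011). When there are many covariates, one would like to use the same summaries to find the linear combinations that matter.

Nagler et al. (2025) provide a framework for this. They define the central copula subspace and, for each measure of association, a central subspace contained in it. They observe that these spaces coincide in common one-parameter models, give examples where they differ, and regard general statements about their relationship as out of reach. We ask two questions about these objects. Which part of the central copula subspace can be found with measures of concordance at all? And how many measures does it take?

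The closest results in regression concern ensembles. Yin and Li (2011) showed that the central mean subspaces of a rich family of response transformations span the central subspace. They also showed that a random sample of transformations does so once it is large enough, with a size that depends on the model. Zhang et al. (2024) extended the approach to responses in metric spaces. These results rest on the family determining the distribution of the response. Measures of concordance do not determine the copula, and they are constrained by monotonicity and symmetry.

On the copula side, the axioms for these measures are due to Scarsini (1984), and the role of the symmetries of the square is studied by Fuchs and Schmidt (2014). Edwards and Taylor (2009) characterized the measures of degree one, such as $\rho$. Koike and Tsunekawa (2026) characterized those of degree two, such as $\tau$. They also showed by example that degree two separates copulas that degree one cannot; see also Borroni (2019). Manstavičius (2022) constructed measures of higher degree. To our knowledge, it has not been determined which copulas the whole class separates, or whether the gain from raising the degree ever stops. We show that it stops exactly at degree five.

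Section 2 fixes the notation. In Section 3 we characterize the copulas that measures of concordance distinguish and the subspace that they recover. Section 4 contains the main result: two fixed measures recover this subspace in all models at once, and two is the minimum. Section 5 gives the optimal degrees for measures of polynomial type. All results concern identification in the population. The longer proofs are in the Appendix.

## 2 Notation, definitions and background

### 2.1 Central subspaces

Let $\mathcal C$ be the compact space of bivariate copulas with the uniform metric. Write $\Pi(u_1,u_2)=u_1u_2$ and $M(u_1,u_2)=\min(u_1,u_2)$. The covariate vector $X$ takes values in an open convex set $\Omega\subseteq\mathbb R^p$ and has a positive density there. We denote by $C_x$ the conditional copula of $(Y_1,Y_2)$ given $X=x$.

A *model* is a continuous map $x\mapsto C_x$ from $\Omega$ to $\mathcal C$. It is *smooth* if it is continuously differentiable as a map into $L^1([0,1]^2)$. Statements about all models include all $p$ and all $\Omega$.

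A *line in direction $v$* is a set $\Omega\cap(x+\mathbb Rv)$ with $x\in\Omega$. For a continuous map $f$ on $\Omega$, the vectors $v$ such that $f$ is constant on every line in direction $v$ form a linear space. Let $\mathcal S(f)$ be its orthogonal complement.

By convexity, $f(x)$ depends only on the projection of $x$ onto $\mathcal S(f)$. Conversely, suppose that $f(X)$ is almost surely a function of $B^\top X$ and that $B^\top v=0$. Then $f(x+v)=f(x)$ for almost all, and hence all, $x\in\Omega\cap(\Omega-v)$. So $\mathcal S(f)$ is the smallest subspace through which $f(X)$ factors.

The central copula subspace of Nagler et al. (2025, Section 4.3) and the central subspace of a continuous functional $\kappa$ on $\mathcal C$ are therefore
$$
\mathcal S_C=\mathcal S(x\mapsto C_x),\qquad \mathcal S_\kappa=\mathcal S\{x\mapsto\kappa(C_x)\}\subseteq\mathcal S_C .
$$

### 2.2 Measures of concordance

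The symmetry group $G$ of the unit square is generated by
$$
\sigma_0(u)=(u_2,u_1),\qquad\sigma_1(u)=(1-u_1,u_2),\qquad\sigma_2(u)=(u_1,1-u_2).
$$
If $U\sim C$ and $\sigma\in G$, let $C^\sigma$ be the copula of $\sigma(U)$. The subgroup $H=\{\mathrm{id},\sigma_0,\sigma_1\sigma_2,\sigma_0\sigma_1\sigma_2\}$ maps $C$ to itself, its transpose, its survival copula and the transposed survival copula. The other elements of $G$ are $\sigma_1$, $\sigma_2$ and the two quarter turns.

A function $h$ on $\mathcal C$ is *invariant* if $h(C^\sigma)=h(C)$ for all $\sigma\in G$. It is *odd* if $h(C^\sigma)=h(C)$ for $\sigma\in H$ and $h(C^\sigma)=-h(C)$ for $\sigma\notin H$. It is *monotone* if $C\le D$ pointwise implies $h(C)\le h(D)$.

**Definition 2.1** (Scarsini 1984; Edwards and Taylor 2009). A **measure of concordance** is a continuous, odd, monotone function $\kappa\colon\mathcal C\to\mathbb R$ with $\kappa(M)=1$. It has **degree** at most $k$ if $t\mapsto\kappa\{(1-t)C+tD\}$ is a polynomial of degree at most $k$ for all $C,D\in\mathcal C$.

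The set $\mathcal K$ of these measures is complete in the supremum metric. A measure of degree at most $k$ is a polynomial of total degree at most $k$ on every finite-dimensional box of copulas. This follows by interpolating in each coordinate and then restricting to segments.

Spearman's $\rho(C)=12\int(C-\Pi)\,du$ satisfies
$$
\rho(D)-\rho(C)=12\|D-C\|_1\qquad\text{whenever }C\le D. \tag{2.1}
$$
Lipschitz constants of functions on $\mathcal C$ will refer to the metric $12\|D-C\|_1$.

**Lemma 2.1.** *If $h$ is odd with Lipschitz constant at most $1/2$, then $\kappa_h=(\rho+h)/\{1+h(M)\}$ is a measure of concordance.*

*Proof.* Oddness gives $h(\Pi)=0$, so $|h(M)|\le1/2$. Monotonicity follows from (2.1), and the other properties are immediate. ∎

## 3 The central concordance subspace

**Definition 3.1** (Central concordance subspace). The **central concordance subspace** of a model is $\mathcal S_{\mathcal K}=\operatorname{span}\{\mathcal S_\kappa:\kappa\in\mathcal K\}$. A family of measures of concordance is **exhaustive** for the model if its central subspaces span $\mathcal S_{\mathcal K}$.

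### 3.1 Copulas that measures of concordance can distinguish

Call a copula $C$ *neutral* if $C^\sigma=C$ for some $\sigma\notin H$. Every measure of concordance vanishes at such a copula.

For $j,k\ge1$, define
$$
\theta_{jk}(C)=\int\cos(j\pi u_1)\cos(k\pi u_2)\,dC(u)=\pi^2jk\int(C-\Pi)(u)\sin(j\pi u_1)\sin(k\pi u_2)\,du .
$$
The second equality is Hoeffding's covariance identity. It shows that the $\theta_{jk}$ are Lipschitz and determine $C$.

By a *polynomial* on $\mathcal C$ we mean a polynomial in finitely many $\theta_{jk}$. Polynomials are Lipschitz. By Lemma 2.1, every odd polynomial of degree at most $k$ is a linear combination of $\rho$ and one other measure of concordance of degree at most $k$.

We sort the coefficients into six sequences:

- $a$ and $b$ consist of $(\theta_{jk}+\theta_{kj})/2$ and $(\theta_{jk}-\theta_{kj})/2$, respectively, for $j,k$ both odd;
- $e$ and $c$ consist of the same two expressions for $j,k$ both even;
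- $z$ and $w$ consist of $\theta_{jk}$ and $\theta_{kj}$, respectively, for $j$ odd and $k$ even.

We give each sequence a single index, using the same enumeration for $z$ and $w$. The generators of $G$ send $(a,b,c,e,z,w)$ to
$$
\sigma_0:\ (a,-b,-c,e,w,z),\qquad
\sigma_1:\ (-a,-b,c,e,-z,w),\qquad
\sigma_2:\ (-a,-b,c,e,z,-w). \tag{3.1}
$$

**Lemma 3.1.** *A copula is neutral if and only if all the odd polynomials*
$$
a_i,\qquad b_ic_j,\qquad z_iw_j+z_jw_i,\qquad b_i(z_j^2-w_j^2) \tag{3.2}
$$
*vanish at it.*

*Proof.* The polynomials are odd by (3.1), so they vanish at neutral copulas. Conversely, suppose that they all vanish. Then $a=0$. If $z_i\ne0$ for some $i$, the third family gives first $w_i=0$ and then $w=0$. Hence $z=0$ or $w=0$. If $b=0$, the copula is fixed by $\sigma_1$ or $\sigma_2$. If $b\ne0$, the second and fourth families give $c=0$ and $z=w=0$, so the copula is fixed by $\sigma_0\sigma_1$. ∎

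The next result is an instance of the search for separating invariants of a finite group (Derksen and Kemper 2002), except that only odd polynomials are available.

**Theorem 3.1.** *For $C,D\in\mathcal C$, the following are equivalent.*

*(i) $\kappa(C)=\kappa(D)$ for every measure of concordance $\kappa$.*

*(ii) $\kappa(C)=\kappa(D)$ for every measure of concordance of degree at most five.*

*(iii) Both copulas are neutral, or $D=C^\sigma$ for some $\sigma\in H$.*

*Proof.* Only (ii) ⇒ (iii) needs an argument. Under (ii), all odd polynomials of degree at most five agree at $C$ and $D$. If $C$ is neutral, so is $D$, by Lemma 3.1. Otherwise choose $P$ from (3.2) with $P(C)=P(D)\ne0$. If $I$ is invariant, then $PI$ is odd. Hence all invariant polynomials of degree at most $5-\deg P$ agree at $C$ and $D$. Note that $5-\deg P\ge2$.

Put $y=(b,c)$, $s=z+w$ and $t=z-w$. The group $H$ fixes $a$ and $e$. It acts on $(y,s,t)$ by the four sign changes whose signs have product one. Thus $a_i$, $e_i$, $y_iy_j$, $s_is_j$ and $t_it_j$ are fixed by $H$. Each is therefore the sum of an odd and an invariant polynomial of degree at most two, and so agrees at $C$ and $D$. It follows that the two copulas have the same $a$ and $e$, and that
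$$
(y,s,t)(D)=(\epsilon_1y,\epsilon_2s,\epsilon_3t)(C)
$$
for some signs $\epsilon_1,\epsilon_2,\epsilon_3$. This gives (iii), unless $\epsilon_1\epsilon_2\epsilon_3=-1$ and $y,s,t$ are all non-zero.

In that case, the argument of Lemma 3.1 gives indices $j,k$ such that
$$
q=s_jt_k+s_kt_j=2(z_jz_k-w_jw_k)
$$
is non-zero at $C$. If $b_i(C)\neq0$ for some $i$, the odd cubic $b_iq$ takes opposite non-zero values at $C$ and $D$, a contradiction. If $b(C)=0$, then $\deg P\le2$ and $c_i(C)\ne0$ for some $i$. Now the invariant cubic $c_iq$ gives the same contradiction. ∎

### 3.2 Connection with the central copula subspace

**Theorem 3.2.** *A vector $v$ is orthogonal to $\mathcal S_{\mathcal K}$ if and only if, on each line in direction $v$, the copula $C_x$ is constant or is neutral throughout. If the set $\{x:C_x\text{ is neutral}\}$ has empty interior, then $\mathcal S_{\mathcal K}=\mathcal S_C$.*

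*Proof.* The condition on lines is clearly sufficient. Let $v\perp\mathcal S_{\mathcal K}$, and take a line in direction $v$ on which some copula is not neutral. By Theorem 3.1, $C_x$ takes at most four values on this line. By continuity it is constant.

If the points with a non-neutral copula are dense, then $C_{x+tv}=C_x$ on a dense subset of $\Omega\cap(\Omega-tv)$, for every $t$. Continuity gives $v\perp\mathcal S_C$. ∎

In particular, the two spaces coincide as soon as some conditional measure of concordance is almost surely non-zero.

**Example 3.1** (Student t copula). Nagler et al. (2025, Example 6.2) consider a Student t copula with fixed correlation parameter $r$ and covariate-dependent degrees of freedom. There, $\mathcal S_\tau=\{0\}\ne\mathcal S_C$. If $r\ne0$, then $\tau=(2/\pi)\arcsin r\ne0$, so $\mathcal S_{\mathcal K}=\mathcal S_C$. The failure is due to the choice of $\tau$. If $r=0$, every $C_x$ is fixed by $\sigma_1$, so $\mathcal S_{\mathcal K}=\{0\}$ and no measure of concordance can help. □

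The classical measures can be far from exhaustive. In fact, their central subspaces obey no general relation with each other.

**Example 3.2** (Five classical measures). Let $V_1,\dots,V_5\subseteq V_6$ be arbitrary subspaces of $\mathbb R^p$. We construct a smooth model with $\mathcal S_{\mathcal K}=\mathcal S_C=V_6$ in which the coefficients of Spearman, Blomqvist, Gini, van der Waerden and Kendall have central subspaces $V_1,\dots,V_5$.

Let $C^0$ have density $c^0(u)=1+(1-2u_1)(1-2u_2)/2$. The derivatives of the five coefficients at $C^0$ in a direction $\psi\in C_c^\infty((0,1)^2)$ are positive multiples of $\int\psi\,d\mu$, where $\mu$ is, in turn:

- Lebesgue measure;
- the point mass at $(1/2,1/2)$;
- the uniform distribution on the two diagonals;
- the measure with the unbounded density $(\Phi^{-1})'(u_1)(\Phi^{-1})'(u_2)$, where $\Phi$ is the standard normal distribution function;
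- the measure with density $c^0$.

These five measures are linearly independent. We can therefore choose linearly independent $\psi_1,\dots,\psi_6$ such that the five coefficients of $C^0+\sum_iy_i\psi_i$, together with $y_6$, are smooth local coordinates near $y=0$.

Define $C_x$ by increasing the $i$th coordinate of $C^0$ by $\delta\exp(-\|\mathrm{pr}_{V_i}x\|^2)$. Here $\mathrm{pr}_{V_i}$ is the orthogonal projection and $\delta>0$ is small. The five central subspaces and $\mathcal S_C$ are then as claimed. Since $\rho(C_x)>0$, Theorem 3.2 gives $\mathcal S_{\mathcal K}=\mathcal S_C$. □

## 4 The number of measures needed

The dimension of $\mathcal S_{\mathcal K}$ is unbounded, and the copula can vary in infinitely many ways. One might therefore expect that no finite family of measures works for all models. For well-behaved measures this is correct.

Call $\kappa$ *regular* if, for all copulas $D_0,\dots,D_m$, the function $y\mapsto\kappa\{D_0+\sum_jy_j(D_j-D_0)\}$ is continuously differentiable on the open simplex $\{y:y_j>0,\ \sum_jy_j<1\}$. Every measure of finite degree is regular.

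**Proposition 4.1.** *Let $\kappa_1,\dots,\kappa_m\in\mathcal K$. Suppose that $m=1$, or that all $\kappa_i$ are regular. Then on every $\Omega$ there is a model with*
$$
\mathcal S_{\kappa_1}=\dots=\mathcal S_{\kappa_m}=\{0\},\qquad\mathcal S_{\mathcal K}=\mathcal S_C=\mathbb R^p .
$$
*The model can be taken Lipschitz in the first case and smooth in the second.*

*Proof.* For small $\epsilon>0$, the functions
$$
D_j(u)=u_1u_2+\epsilon\{u_1u_2(1-u_1)(1-u_2)\}^j,\qquad j=1,\dots,m+1,
$$
are copulas. On the open simplex, the map $y\mapsto D(y)=\Pi+\sum_jy_j(D_j-\Pi)$ is injective and increasing in each coordinate, and $\rho\{D(y)\}>0$. Let $F(y)=(\kappa_i\{D(y)\})_{i\le m}$.

It suffices to find an injective path $y(t)$, $|t|\le\delta$, of the required regularity on which $F$ is constant. Indeed, the model $C_x=D\{y(\delta e^{-\|x\|^2})\}$ is then constant on no segment, and Theorem 3.2 applies.

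If the measures are regular, apply the constant rank theorem at a point where the Jacobian of $F$ has maximal rank. This rank is at most $m$, so the fibre through that point contains a $C^1$ arc.

Now let $m=1$. If $F$ is constant on a segment in direction $(1,1)$, use this segment. Otherwise, monotonicity shows that $F$ increases strictly when both coordinates increase strictly. Fix $y^0$. For small $|t|$, continuity and the intermediate value theorem give a unique $g(t)$ such that $y(t)=y^0+(g(t)+t,\,g(t)-t)$ satisfies $F\{y(t)\}=F(y^0)$. No two of these points are strictly ordered in both coordinates. Hence $|g(t)-g(t')|\le|t-t'|$, and the path is Lipschitz and injective. ∎

The next theorem shows that the expectation fails once regularity is dropped.

**Theorem 4.1.**

*(i) There is a Lipschitz measure of concordance that is exhaustive for every smooth model.*

*(ii) There are two measures of concordance $\kappa_1,\kappa_2$ such that*
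$$
\mathcal S_{\kappa_1}+\mathcal S_{\kappa_2}=\mathcal S_{\mathcal K}\qquad\text{for every model.}
$$
*The pairs with this property contain a dense $G_\delta$ subset of $\mathcal K\times\mathcal K$.*

The proof is in Appendices A.1–A.3. Together with Proposition 4.1, the theorem gives the least size of a family that is exhaustive for a whole class of models:

| | All smooth models | All models |
|---|---|---|
| Arbitrary measures of concordance | 1 | 2 |
| Regular measures of concordance | infinite | infinite |

Theorem 3.2 turns this into a statement about the central copula subspace.

**Corollary 4.1.** *For every $\epsilon>0$ there are measures of concordance $\tilde\rho$ and $\tilde\tau$, uniformly within $\epsilon$ of Spearman's $\rho$ and Kendall's $\tau$, such that $\mathcal S_{\tilde\rho}+\mathcal S_{\tilde\tau}=\mathcal S_C$ in every model in which $C_X$ is almost surely not neutral.*

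Two numbers do not determine a copula, and they do not need to. A direction is missed only if the model traces a path of copulas along which both measures are constant. It is therefore enough that the joint level sets contain no arcs outside the neutral copulas.

Continuous functions whose level sets contain no arcs are known in topology from the theory of Bing maps (Krasinkiewicz 1996; Levin 1996). The difficulty here is monotonicity, which forces arcs into the level sets of any single measure. Lemma A.2 shows that two monotone functions can avoid them jointly.

**Remark 4.1.** By Proposition 4.1, the families in Theorem 4.1 cannot consist of regular measures. We claim no convergence rates for estimators based on them. Gradient methods call for the smoother measures of the next section.

## 5 The degree needed

No fixed finite family of measures of finite degree is always exhaustive. We may still use all measures up to a given degree, or draw one measure at random.

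For the second option, let $P_1,P_2,\dots$ span the odd polynomials of degree at most six. Scale $P_k$ to have Lipschitz constant at most $2^{-k-1}$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and set
$$
\kappa^\xi=\frac{\rho+\sum_k\xi_kP_k}{1+\sum_k\xi_kP_k(M)} .
$$
The series converges uniformly, since $P_k(\Pi)=0$. By Lemma 2.1, $\kappa^\xi$ is a measure of concordance of degree at most six. Its distribution does not depend on the model.

**Theorem 5.1.**

*(i) For every model, the family of all measures of concordance of degree at most five is exhaustive. There is a smooth model for which the family of all measures of degree at most four is not.*

*(ii) For every model, the single measure $\kappa^\xi$ is exhaustive with probability one. There is a smooth model for which no single measure of degree at most five is exhaustive.*

*Proof.* The first claim of (i) follows from Theorem 3.1. The first claim of (ii) is proved in Appendix A.4. The two negative claims are Examples 5.1 and 5.2 below. ∎

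In a smooth model, $x\mapsto\kappa^\xi(C_x)$ is continuously differentiable, because the series of gradients converges locally uniformly. With probability one, its gradients span $\mathcal S_{\mathcal K}$. This is the population property on which the outer product of gradients method rests.

Both examples use the following family. For real $b,z,w\in(-1/16,1/16)$, let $C_{b,z,w}$ have density $1+4\sum_{j,k}\theta_{jk}\cos(j\pi u_1)\cos(k\pi u_2)$, where
$$
\theta_{13}=-\theta_{31}=b,\qquad\theta_{12}=z,\qquad\theta_{21}=w,
$$
and all other coefficients vanish. On this family, a measure of degree at most $k$ is a polynomial $F(b,z,w)$ of degree at most $k$. By (3.1), it contains only monomials $b^iz^jw^l$ with $i+j$ and $i+l$ odd, and it satisfies $F(-b,w,z)=F(b,z,w)$.

**Example 5.1** (Degree four can miss every direction). The polynomial $F(b,0,0)$ is both odd and even in $b$, so it vanishes. If $k\le4$, it follows that $F(b,z,0)$ is a multiple of $bz^2$. Take
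$$
g(x)=1+e^{-\|x\|^2},\qquad b=\frac{1}{40\,g(x)^2},\qquad z=\frac{g(x)}{40},\qquad w=0 .
$$
Then $bz^2$ is a non-zero constant. Every measure of degree at most four therefore has central subspace $\{0\}$. By Lemma 3.1, no $C_x$ is neutral, so $\mathcal S_{\mathcal K}=\mathcal S_C=\mathbb R^p$. □

**Example 5.2** (One measure of degree five is not enough). If $k\le5$, then
$$
F(0,z,w)=\alpha_1zw+\alpha_2zw(z^2+w^2)
$$
for some constants $\alpha_1,\alpha_2$. The map $\Psi(z,w)=(zw,\,zw(z^2+w^2))$ has Jacobian determinant $2zw(w^2-z^2)$, so it is smoothly invertible near $(1/20,1/40)$. Let $\Omega$ be a small disc around the image of this point, and set $C_x=C_{0,\Psi^{-1}(x)}$.

This model is injective and nowhere neutral, so $\mathcal S_{\mathcal K}=\mathbb R^2$. Every measure of degree at most five equals $\alpha_1x_1+\alpha_2x_2$ for some $\alpha_1,\alpha_2$. Its central subspace has dimension at most one. □

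**Remark 5.1.** Lower degrees suffice in many familiar models. Suppose that every $C_x$ is exchangeable and has $\rho(C_x)\neq0$. Then $b=0$, $c=0$ and $z=w$. On any line where $\rho$, $a_i$, $\rho e_i$ and $z_iw_i$ are constant for all $i$, the copula is constant. By Lemma 2.1, the measures of degree at most two are then jointly exhaustive.

## Appendix A Technical proofs

### A.1 Proof of Theorem 4.1(i)

Enumerate as $(P_k,r_k)$, $k\ge1$, all pairs consisting of an odd polynomial with rational coefficients and a positive rational number. These polynomials span all odd polynomials, because $G$ acts on the $\theta_{jk}$ by signed permutations.

The function $\varphi_k(y)=y\sin(k\log|y|)$, with $\varphi_k(0)=0$, is odd and Lipschitz on $\mathbb R$. Hence
$$
h_k=\varphi_k(P_k-r_k)+\varphi_k(P_k+r_k)
$$
is odd and Lipschitz on $\mathcal C$. Choose $\epsilon_k>0$ so that $\epsilon_kh_k$ has Lipschitz constant at most $2^{-k-1}$, and put $h=\sum_k\epsilon_kh_k$. We show that the measure $\kappa_h$ of Lemma 2.1 is exhaustive for every smooth model.

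Suppose that $v$ is not orthogonal to $\mathcal S_{\mathcal K}$. By the proof of Theorem 3.1, some odd polynomial $P$ is non-constant on some line in direction $v$, and we may take its coefficients rational. Along this line, $P$ is continuously differentiable. So there is a point $x$ on the line at which its derivative is non-zero and its value is a non-zero rational.

Write $D_t=C_{x+tv}$, and let $\lambda_k$ be the derivative of $P_k(D_t)$ at $t=0$. By the choice of $x$, the set
$$
A=\{k:\ |P_k(D_0)|=r_k,\ \lambda_k\neq0\}
$$
is not empty.

Fix $y\in[0,2\pi]$ and let $t_n=e^{y-2\pi n}$. The function $\varphi_k$ is differentiable away from zero, and $\varphi_k\{\lambda t+o(t)\}=\varphi_k(\lambda t)+o(t)$ by the Lipschitz property. Therefore
$$
\lim_{n\to\infty}\frac{h_k(D_{t_n})-h_k(D_0)}{t_n}=
\begin{cases}\mu_k+\lambda_k\sin(ky+k\log|\lambda_k|),&k\in A,\\ \mu_k,&k\notin A,\end{cases}
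$$
where $\mu_k$ does not depend on $y$.

Since $\|D_t-D_0\|_1=O(|t|)$, the difference quotients of $\epsilon_kh_k$ are $O(2^{-k})$, uniformly for small $t$. By dominated convergence, the difference quotients of $\rho+h$ along $t_n$ converge. Their limit is a uniformly convergent series in $y$ whose $k$th Fourier coefficient is non-zero for each $k\in A$. The limit is thus non-zero for some $y$, so $\kappa_h(D_t)$ is not constant. Hence $v$ is not orthogonal to $\mathcal S_{\kappa_h}$. ∎

### A.2 Preliminaries for Theorem 4.1(ii)

A *continuum* is a non-empty compact connected metric space. It is *indecomposable* if it is not the union of two proper subcontinua. We use the following published result, which builds on Bing (1951).

**Proposition A.1** (Krasinkiewicz 1996; Levin 1996). *Let $Q$ be a compact metric space. The continuous functions $f\colon Q\to[0,1]$ for which every continuum contained in a fibre of $f$ is indecomposable form a dense subset of $C(Q,[0,1])$.*

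By rescaling, the same holds for real-valued functions.

Let $Z=\mathcal C/H$, which is compact under the metric $\min_{\sigma\in H}\|C^\sigma-D\|_\infty$. The reflection $\sigma_1$ induces a continuous involution $\iota$ of $Z$. Its fixed points are the classes of neutral copulas. We identify odd functions on $\mathcal C$ with functions $f$ on $Z$ that satisfy $f\circ\iota=-f$.

Fix $\epsilon>0$ and a compact set $Q\subset Z$ with $Q\cap\iota Q=\emptyset$. Let $\mathcal E$ be the family of unions $A\cup B$ of continua $A,B\subseteq Q$ such that
$$
A\cap B\ne\emptyset,\qquad\max_{q\in A}\operatorname{dist}(q,B)\ge\epsilon,\qquad\max_{q\in B}\operatorname{dist}(q,A)\ge\epsilon .
$$
The subcontinua of $Q$ form a compact space in the Hausdorff metric, and these conditions are closed. Hence $\mathcal E$ is compact.

Call a continuous map $F$ from $Z$ to $\mathbb R$ or $\mathbb R^2$ *good* if it is constant on no $E\in\mathcal E$. By compactness, $\operatorname{diam}F(E)$ is then bounded away from zero on $\mathcal E$. So the good maps form an open set in the supremum norm.

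**Lemma A.1.** *Every odd continuous function is a uniform limit of good odd polynomials.*

*Proof.* Let $f$ be odd and continuous. No member of $\mathcal E$ is indecomposable. Proposition A.1 therefore gives an arbitrarily small continuous $g$ on $Q$ such that $f+g$ is constant on no member of $\mathcal E$. Set $g=0$ on $\iota Q$, and extend $g$ to $Z$ with the same supremum norm by Tietze's theorem. Then $f+g-g\circ\iota$ is odd, good and close to $f$.

By the Stone–Weierstrass theorem, this function is a uniform limit of polynomials on $\mathcal C$. Averaging over $G$ with signs makes the approximating polynomials odd. They are eventually good, because the good maps form an open set. ∎

### A.3 Proof of Theorem 4.1(ii)

The main step is to obtain good pairs without giving up monotonicity.

**Lemma A.2.** *The good pairs are dense in $\mathcal K\times\mathcal K$.*

*Proof.* Let $\kappa_1,\kappa_2\in\mathcal K$ and $0<\alpha<1/8$. We construct a good pair within $O(\alpha)$ of $(\kappa_1,\kappa_2)$, with an absolute implied constant. Put
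$$
T=\rho+\kappa_1+\kappa_2,\qquad f_i=\kappa_i+\alpha T\quad(i=1,2).
$$
For copulas $C\le D$, write $\Delta h=h(D)-h(C)$. Then
$$
\alpha\,\Delta T\le\Delta f_i\le(1+\alpha)\,\Delta T. \tag{A.1}
$$

Let $\mathcal L$ be the set of continuous functions $h$ on $\mathcal C$ for which there is a constant $L_h$ with $|\Delta h|\le L_h\Delta T$ for all $C\le D$. This set is an algebra and is closed under composition with Lipschitz functions on $\mathbb R$. It contains $f_1$ and $f_2$ by (A.1), and all polynomials by (2.1).

For $y\in\mathbb R$, let $\ell(y)$ be the distance from $y$ to the grid $\alpha(\mathbb Z+1/2)$. The function $\ell$ is even.

*Step 1: modify $f_2$ where $f_1$ is close to the grid.* By Lemma A.1, choose a good odd polynomial $P$ such that $h=P-f_2$ satisfies $\|h\|_\infty\le\alpha^2$. Since $h\in\mathcal L$, (A.1) gives a constant $L\ge1$ with $|\Delta h|\le L\,\Delta f_1$. Put $\delta=\alpha^2/L$, so that $4\delta<\alpha/2$.

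Let $\chi(y)$ equal one if $\ell(y)\le3\delta$ and zero if $\ell(y)\ge4\delta$, and let it be linear in $\ell(y)$ in between. Define
$$
\psi(y)=2L\int_0^y\mathbb 1\{\ell(s)\le4\delta\}\,ds,\qquad g_2=f_2+\chi(f_1)\,h+\psi(f_1).
$$
The function $g_2$ is odd. Over each period of the grid, $\psi$ increases by $16L\delta=16\alpha^2$. Since $|f_1|\le2$, we obtain $\|g_2-\kappa_2\|_\infty=O(\alpha)$.

We claim that $\chi(f_1)h+\psi(f_1)$ is monotone. Let $C\le D$ with $C\ne D$. Along the segment from $C$ to $D$, the value $y=f_1$ is continuous and strictly increasing, so we may use it as the parameter. Then $h$ is an $L$-Lipschitz function of $y$. Where $\ell(y)>4\delta$, the derivative of $\chi h+\psi$ is zero. Almost everywhere else, it is at least
$$
-\alpha^2/\delta-L+2L=0 .
$$
This proves the claim, and hence
$$
\Delta g_2\ge\alpha\,\Delta T. \tag{A.2}
$$

Suppose that $f_1$ is constant on some $E\in\mathcal E$, with $\ell(f_1)\le3\delta$ there. Then $g_2-P$ is constant on $E$, so $g_2$ is not. It follows that there is $\zeta\in(0,\delta]$ such that, for all $E\in\mathcal E$,
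$$
\operatorname{diam}f_1(E)\le2\zeta\ \text{ and }\ \min_E\ell(f_1)\le3\delta
\quad\Longrightarrow\quad g_2\text{ is not constant on }E. \tag{A.3}
$$
Indeed, counterexamples with $\zeta\to0$ would have a limit point in the compact family $\mathcal E$. On that set, $f_1$ and $g_2$ would both be constant, with $\ell(f_1)\le3\delta$.

*Step 2: modify $f_1$ where it is away from the grid.* Choose a good odd polynomial $\tilde P$ with $\|\tilde P-f_1\|_\infty\le\zeta$. Let $\tilde\chi(y)$ equal zero if $\ell(y)\le2\delta$ and one if $\ell(y)\ge3\delta$, and let it be linear in $\ell(y)$ in between. Set
$$
\tilde f=f_1+\tilde\chi(f_1)(\tilde P-f_1).
$$
This function is odd, belongs to $\mathcal L$, and is within $\zeta$ of $f_1$. It need not be monotone.

The pair $(\tilde f,g_2)$ is good. To see this, suppose that both components are constant on some $E\in\mathcal E$. Then $\operatorname{diam}f_1(E)\le2\zeta$, and (A.3) gives $\ell(f_1)>3\delta$ throughout $E$. Thus $\tilde f=\tilde P$ on $E$, which contradicts the goodness of $\tilde P$.

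*Step 3: restore monotonicity without changing the fibres.* The staircase function
$$
\Theta(y)=\frac{\alpha}{2\delta}\int_0^y\mathbb 1\{\ell(s)\le\delta\}\,ds
$$
is odd and non-decreasing, and $|\Theta(y)-y|\le\alpha$. Moreover,
$$
\Theta(\tilde f)=\Theta(f_1). \tag{A.4}
$$
Indeed, $\tilde f=f_1$ where $\ell(f_1)\le2\delta$. Elsewhere, $|\tilde f-f_1|\le\delta$ places both values in the same interval of constancy of $\Theta$.

Since $\tilde f\in\mathcal L$, we can choose $\nu\in(0,\alpha)$ with $\nu|\Delta\tilde f|\le\alpha^2\Delta T$ for all $C\le D$. Define
$$
g_1=\Theta(\tilde f)+\nu\tilde f+\alpha g_2 .
$$
The first term is monotone by (A.4). The sum of the other two is monotone by (A.2). Also, $g_1$ is odd and $\|g_1-\kappa_1\|_\infty=O(\alpha)$.

The map $y\mapsto\Theta(y)+\nu y$ is injective. Hence $(g_1,g_2)$ has the same fibres as $(\tilde f,g_2)$ and is good. Finally, $g_i(M)=1+O(\alpha)$. For small $\alpha$, the functions $g_i/g_i(M)$ form a good pair of measures of concordance within $O(\alpha)$ of $(\kappa_1,\kappa_2)$. ∎

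We now complete the proof of the theorem. Choose compact sets $Q_1,Q_2,\dots$ with $Q_m\cap\iota Q_m=\emptyset$ whose interiors cover all points of $Z$ not fixed by $\iota$. For each choice $Q=Q_m$ and $\epsilon=1/n$, the good pairs are open and dense in $\mathcal K\times\mathcal K$. By Baire's theorem, the pairs that are good for all $m$ and $n$ form a dense $G_\delta$ set. Let $(\kappa_1,\kappa_2)$ be such a pair.

Take any model and any $v\perp\mathcal S_{\kappa_1}+\mathcal S_{\kappa_2}$. Suppose that $v$ is not orthogonal to $\mathcal S_{\mathcal K}$. By Theorem 3.2, there is a line in direction $v$ on which $C_x$ is not constant and is somewhere not neutral. The image of this line in $Z$ contains a point $q$ with $\iota q\ne q$. It also contains a second point, because a continuous path within a finite $H$-orbit is constant.

A path-connected metric space is arcwise connected, so the image contains an arc starting at $q$. A short initial piece of this arc lies in some $Q_m$. Splitting the piece into two subarcs shows that it belongs to the family $\mathcal E$ for $Q_m$ and some $\epsilon=1/n$. Both $\kappa_1$ and $\kappa_2$ are constant on it, a contradiction. Hence $\mathcal S_{\kappa_1}+\mathcal S_{\kappa_2}=\mathcal S_{\mathcal K}$. ∎

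### A.4 Proof of the first claim of Theorem 5.1(ii)

The first lemma adapts the perturbation argument behind Bertini's theorem on variable singular points of a linear system (see Kleiman 1998).

**Lemma A.3.** *Let $f_0,f_1,\dots$ be continuous real functions on $\Omega$ with $\sum_k\|f_k\|_\infty<\infty$. Put $f_\xi=f_0+\sum_{k\ge1}\xi_kf_k$, with $\xi$ as in Section 5. With probability one, every $f_k$ with $k\ge1$ is affine on every line whose direction is orthogonal to $\mathcal S(f_\xi)$.*

*Proof.* A continuous function $f$ is constant on all lines in direction $v$ if and only if $\partial_vf=0$ as a distribution. Hence $\mathcal S(f)$ is spanned by the vectors $\int f\nabla\phi$ with $\phi\in C_c^\infty(\Omega)$.

Let $r$ be the largest dimension of $\mathcal S(f_0+\sum_kt_kf_k)$ over bounded sequences $t$. If $r=0$, all $f_k$ are constant. Otherwise choose $\phi_1,\dots,\phi_r$ such that the $r\times p$ matrix $A(f)$ with rows $\int f\nabla^\top\phi_i$ has rank $r$ for one of these functions.

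The span of the matrices $A(f_k)$, $k\ge1$, is finite-dimensional, so it is spanned by the first $N$ of them. For any fixed $(\xi_k)_{k>N}$, the determinant of $A(f_\xi)A(f_\xi)^\top$ is therefore a non-zero polynomial in $\xi_1,\dots,\xi_N$. Thus $A(f_\xi)$ has rank $r$ almost surely.

Fix such a $\xi$, a vector $v\perp\mathcal S(f_\xi)$ and an index $k\ge1$. For small $s$, the matrix $A(f_\xi+sf_k)$ has rank $r$. By maximality of $r$, its kernel is $\mathcal S(f_\xi+sf_k)^\perp$. The projection $v_s$ of $v$ onto this kernel tends to $v$ as $s\to0$. In the sense of distributions,
$$
s\,\partial_v\partial_{v_s}f_k=\partial_v\partial_{v_s}(f_\xi+sf_k)-\partial_{v_s}\partial_vf_\xi=0 .
$$
Dividing by $s$ and letting $s\to0$ gives $\partial_v^2f_k=0$. Since $f_k$ is continuous, it is affine on every line in direction $v$. ∎

**Lemma A.4.** *Let $t\mapsto D_t$ be a continuous map from an interval to $\mathcal C$. Suppose that every odd polynomial of degree at most six is affine in $t$. Then $D_t$ is constant or is neutral throughout.*

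*Proof.* If $P$ is odd of degree at most two, then $P$ and $P^3$ are both affine in $t$, so $P$ is constant. We distinguish two cases.

Suppose first that one such $P$ is non-zero. For any invariant polynomial $I$ of degree at most two, $PI$ and $PI^2$ are affine. Hence $I$ and $I^2$ are affine, and $I$ is constant. It follows that $a_i$, $e_i$, $b_i^2$, $c_i^2$ and $(z_i\pm w_i)^2$ are all constant. By continuity, every coefficient of $D_t$ is constant.

Suppose now that all odd polynomials of degree at most two vanish along the path, and that some $D_t$ is not neutral. By Lemma 3.1, some $P=b_i(z_j^2-w_j^2)$ is not identically zero. Put $I_1=b_i^2$ and $I_2=z_j^2+w_j^2$. Since $z_jw_j=0$, we have $P^2=I_1I_2^2$, and so
$$
P^5=(PI_1)(PI_2)^2 .
$$
The right-hand side has degree at most three in $t$. The affine function $P$ is therefore a non-zero constant. Consequently, every invariant polynomial of degree at most two is affine in $t$. Since $I_1I_2^2$ is a non-zero constant, $I_1$ and $I_2$ are constant.

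By continuity, $b_i$, $z_j$ and $w_j$ are constant. We have $b_i\ne0$, and by symmetry we may assume $z_j\ne0$. The vanishing of the first three families in (3.2) gives $a=0$, $c=0$ and $w=0$. For every $k$, the functions
$$
b_k=\frac{b_ib_k}{b_i},\qquad z_k=\frac{z_jz_k+w_jw_k}{z_j},\qquad e_k
$$
are affine in $t$. So are their squares, which equal the invariant polynomials $b_k^2$, $z_k^2+w_k^2$ and $e_k^2$. All coefficients are therefore constant. ∎

Apply Lemma A.3 with $f_0(x)=\rho(C_x)$ and $f_k(x)=P_k(C_x)$, where the $P_k$ are the polynomials of Section 5. With probability one, for every $v\perp\mathcal S_{\kappa^\xi}$, all odd polynomials of degree at most six are affine on each line in direction $v$. Lemma A.4 and Theorem 3.2 give $v\perp\mathcal S_{\mathcal K}$. Hence $\mathcal S_{\kappa^\xi}=\mathcal S_{\mathcal K}$. ∎
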